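\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fo}{\mathcal{F}^{(0)}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sco}{\mathsf{s}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Efficient estimation and testing for co-jumps:\\ noise of unknown size and unknown law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the co-jump variation, and more general jump functionals, of an It\^o semimartingale observed at $n$ times with additive noise of size $\epsilon_n$. Kurisu (2018) obtained a stable limit theorem and a co-jump test for Gaussian noise with $n\epsilon_n^2$ convergent. We allow any bounded sequence $\epsilon_n$ and any i.i.d.\ noise with more than four moments, both unknown. First, we construct a single estimator, derive its stable limit, and show that its asymptotic variance is the local asymptotic minimax bound. For small noise the bound is given by a nonlinear filtering error, and it is strictly below Kurisu's variance even when the noise is Gaussian. For larger noise it is given by the matrix geometric mean of the spot covariance and the inverse Fisher information of the noise. Second, we obtain confidence intervals, and a consistent co-jump test whose asymptotic size is exact for every such noise. The jumps may have infinite variation.
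\end{abstract}

\section{Introduction}

High-frequency prices are widely used to decide whether assets jump together and to measure the size of their common jumps. Any such analysis has to deal with market microstructure noise. We consider observations
\begin{align}\label{model}
Y_i=X_{i/n}+\epsilon_n\Theta_nv_i,\qquad i=0,\dots,n,
\end{align}
where $X$ is a $d$-dimensional It\^o semimartingale with spot covariance $c_t$, and the $v_i$ are i.i.d.\ with covariance $\Lambda$. The number $\epsilon_n$ is the noise level. The matrices $\Theta_n\to I_d$ allow the levels of the components to be only asymptotically proportional. The object of interest is
\[
S_0=\sum_{0<s\le1}f(\Delta X_s).
\]
The main example is the co-jump variation, for which $d=2$ and $f(x)=x_1^2x_2^2$.

Without noise, Jacod (2008) found the limit law of $\sum_if(Y_i-Y_{i-1})$, and Jacod and Todorov (2009) turned it into a co-jump test. Kurisu (2018) extended both results to \emph{small noise}, $n\epsilon_n^2\to\zeta$, with Gaussian $v_i$ and diagonal $\Lambda$. His Theorem 1 gives, for the co-jump variation, the rate $\sqrt n$ and the conditional variance
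\begin{align}\label{kurisu}
\sum_{s\le1}\nabla f(\Delta X_s)^\top(c_s+2\zeta\Lambda)\nabla f(\Delta X_s).
\end{align}
His Theorem 2 gives the limit of the test statistic. Normality of the noise is essential there, because only a few noise variables enter at each jump.

For larger noise, pre-averaging yields limit theorems for jump power variations, with rate $n^{1/4}$ when $\epsilon_n$ is constant; see Jacod, Podolskij and Vetter (2010) and Chapter 16 of Jacod and Protter (2012). Bibinger and Winkelmann (2015) test for the absence of co-jumps under constant noise. Efficiency has been studied in dimension one at the two ends of the scale. Cl\'ement, Delattre and Gloter (2014) treat the case without noise. Koike (2017) gives the bound $2\sqrt{c\Lambda}$ for a jump size under Gaussian noise with $\epsilon_n=1$, and Bibinger, Neely and Winkelmann (2019) attain it with a feasible spectral estimator. We are not aware of an efficiency theory for jump functionals under small noise, or under a general noise law.

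Our first aim is to supply this theory. We construct one estimator, which uses neither $\epsilon_n$ nor the law of $v_i$. In its asymptotic variance the matrix $c+2\zeta\Lambda$ of (\ref{kurisu}) is replaced as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Noise level & Rate & Matrix\\
\hline
$n\epsilon_n^2\to\zeta<\infty$ & $n^{1/2}$ & $c+2\Var(\eta)$\\
$n\epsilon_n^2\to\infty$ & $n^{1/4}\epsilon_n^{-1/2}$ & $2G$, where $Gc^{-1}G=\I^{+}$\\
\hline
\end{tabular}
\end{center}
Here $\eta$ is the error of the optimal nonlinear filter for a Gaussian random walk observed with the given noise, and $\I^+$ is the inverse Fisher information of the noise, suitably defined for singular laws. We prove that no estimator does better, even if it knows the jump times, the volatility, and the size and law of the noise. For Gaussian small noise and diagonal matrices, each entry $c+2\zeta\Lambda$ drops to $\sqrt{c^2+4c\zeta\Lambda}$. For bid-ask bounce it drops to $c$ plus a term that is exponentially small in $\zeta$.

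Our second aim is feasible inference. We extend the test of Jacod and Todorov (2009) and Kurisu (2018) to all these noise levels and laws, and we give confidence intervals based on the efficient estimator.

Our method is to locate the jumps by thresholding, as in Mancini (2009). At each jump we then try a list of equivariant rules on the preceding windows, where the right answer is known to be zero, and keep the best one. The target is the best equivariant estimator of Pitman (1939), and adaptation to an unknown error law goes back to Stone (1975). The exponential weights in our proof for large noise are a matrix version of those in Koike (2017). Resampling near each jump follows the local bootstrap of Li, Todorov, Tauchen and Chen (2017). Lemma \ref{filter} is a quantitative form of an idea in van Handel (2008), where filter stability is deduced from the merging of predictions. The lower bound for large noise is a variant of the van Trees inequality (Gill and Levit, 1995).

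Section 2 states the assumptions. Section 3 contains the estimator, its limit theorem and the lower bound. Section 4 treats the co-jump test and Section 5 the estimation of the limit law. Section 6 concludes, and all proofs are in Appendix A.

\section{Setting}

On a filtered space $(\Omega^{(0)},\Fo,(\Fo_t),\PP^{(0)})$ let
\[
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+(\delta1_{\{\|\delta\|\le1\}})\star(\mu-\nu)_t+(\delta1_{\{\|\delta\|>1\}})\star\mu_t .
\]
Here $W$ is a Brownian motion, $\mu$ is a Poisson random measure with compensator $\nu(ds,dx)=ds\,\lambda(dx)$, $\delta$ is predictable, and $c=\sigma\sigma^\top$. The noise is defined on a second space, and we work on the product. The symbol $\overset{\mathcal L-s}{\longrightarrow}$ denotes stable convergence in law with respect to $\Fo$.

\begin{assumption}
\begin{itemize}
\item[(a)] The process $b$ is progressively measurable and locally bounded.
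\item[(b)] The process $\sigma$ is adapted and continuous, and $c_t$ is invertible for all $t$.
\item[(c)] The process $\sup_x\|\delta(t,x)\|/\gamma(x)$ is locally bounded, where $\gamma$ is deterministic and $\int(\gamma^h\wedge1)\,d\lambda<\infty$ for some $h\in(0,2)$.
\end{itemize}
\end{assumption}

\begin{assumption}
The sequences $\epsilon_n\ge0$ and $\Theta_n$ are deterministic, $\epsilon_n$ is bounded, and $\Theta_n\to I_d$. With $\zeta_n=n\epsilon_n^2$, one of the following holds:
\begin{itemize}
\item[(S)] $\zeta_n\to\zeta\in[0,\infty)$, and then $a_n=n^{1/2}$;
\item[(L)] $\zeta_n\to\infty$, and then $a_n=n^{1/4}\epsilon_n^{-1/2}$.
\end{itemize}
\end{assumption}

\begin{assumption}
The $v_i$ are independent of $\Fo$ and are i.i.d.\ copies of a vector $v$ with $\E v=0$ and $0<\E\|v\|^q<\infty$ for some $q>4$.
\end{assumption}

Every bounded sequence $\epsilon_n$ has a subsequence of type (S) or (L). The law of $v$ may be discrete, and its components may be dependent. Compared with Assumption 1 of Kurisu (2018), we drop his condition (d) on the jumps, and we strengthen his nondegeneracy condition (e) to invertibility of $c_t$.

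Throughout, $f:\R^d\to\R$ is $C^1$, with $f(0)=0$ and $\nabla f(x)=O(\|x\|^3)$ as $x\to0$.

\section{The effects of noise on the estimation of co-jumps}

We first describe, for each positive definite $c$, the law $\Pi(c)$ of the optimal error at one jump. We then define the estimator and state its properties.

\subsection{The optimal error at one jump}

Consider case (S). The increment containing a jump is perturbed by a Brownian increment and two noise variables. The neighbouring increments do not involve the jump, but they carry information on those two variables. Let $\xi_j$ be i.i.d.\ $\mathrm N(0,c)$, independent of the noise, and put
\begin{align}\label{eta}
w_j=\sqrt\zeta\,v_j,\qquad x_j=\xi_j+w_j-w_{j-1},\qquad \eta=w_0-\E[w_0\mid x_1,x_2,\dots].
\end{align}
We define $\Pi(c)$ as the law of $\xi+\eta^+-\eta^-$, where the three terms are independent, $\xi\sim\mathrm N(0,c)$, and $\eta^\pm$ are copies of $\eta$. This law need not be Gaussian.

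Consider case (L). Let $H$ be the space of $a\in\R^d$ for which $\phi\mapsto\E[a^\top\nabla\phi(v)]$ is bounded on $C_c^1(\R^d)$ in the norm $\|\phi(v)\|_{L^2}$. This is the variational approach to Fisher information of Huber (1964). By the Riesz theorem there is a square integrable $\sco(v)$ with values in $H$ such that
\begin{align}\label{score}
\E[a^\top\nabla\phi(v)]=\E[\phi(v)\,a^\top\sco(v)],\qquad a\in H.
\end{align}
A cut-off extends (\ref{score}) to all $C^1$ functions with bounded gradient. Affine $\phi$ show that $\E\sco(v)=0$ and that $\I=\E[\sco(v)\sco(v)^\top]$ has range $H$. Let $\I^+$ be the Moore--Penrose inverse. For a density with finite Fisher information it is the usual inverse information. We define
\[
\Pi(c)=\mathrm N(0,2G),\qquad G=G(c)=c^{1/2}\big(c^{-1/2}\I^+c^{-1/2}\big)^{1/2}c^{1/2}.
\]
In both cases $\Sigma(c)$ denotes the covariance matrix of $\Pi(c)$.

\subsection{Estimation of jump functionals under unknown noise}

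The only tuning sequence consists of integers $M=M_n\ge4$ with
\begin{align}\label{tuning}
M\to\infty,\qquad M=O(\log n),\qquad M^5\sup_{s,t\le 1,\ |s-t|\le n^{-1/3}}\|\sigma_s-\sigma_t\|\overset{\PP}{\longrightarrow}0 .
\end{align}
Such a sequence exists for every continuous $\sigma$. The choice $M\sim\log n$ works whenever the paths of $\sigma$ are H\"older continuous of some order.

Let $n_0=\lfloor\sqrt n\rfloor$, and let $\wh k$ be the smallest element of $\{1,2,4,8,\dots\}$ with
\begin{align}\label{pilot}
\wh k^2\ge\frac n{n_0}\sum_{i=1}^{n_0}\|Y_i-Y_{i-1}\|^2 .
\end{align}
With $k=\wh k$, put
\[
r=\sqrt{k/n},\qquad u=\sqrt r,\qquad \ell=2\lfloor k/M\rfloor+1,\qquad N=M^6 .
\]
Thus $\ell$ is odd and $k/M\le\ell\le k$.

\paragraph{Locating the jumps.} Let $\bar\Delta_\iota=\ell^{-1}\sum_{j=0}^{\ell-1}(Y_{\iota+j}-Y_{\iota-\ell+j})$. Let $\mathcal J$ be the set of multiples $\iota$ of $\ell$ in $[\sqrt n+(4N+2)Mk,\ n-2Mk]$ such that
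\[
\|\bar\Delta_\iota\|>u,\qquad\|\bar\Delta_\iota\|>\|\bar\Delta_{\iota-\ell}\|,\qquad\|\bar\Delta_\iota\|\ge\|\bar\Delta_{\iota+\ell}\| .
\]

\paragraph{A list of rules.} A rule is an $\R^d$-valued function of two sequences $y^\pm=(y^\pm_j)_{j\ge0}$ in $\R^d$. Write $\bar y(m)$ for the mean of the first $m$ terms of $y$, and $z_j=y_j-\bar y(k)$. The basic rules are
\[
R_m=\bar y^+(mk)-\bar y^-(mk),\qquad m=1,2 .
\]
For each $m\ge1$ fix a countable set $\mathcal D_m\subset C_c^\infty(\R^m;\R^d)$ which is dense in $C^1_c$ for the $C^1$ norm. Let $\chi_\beta(x)=x(1+\|x\|^2/\beta)^{-1/2}$. Our list consists of $R_1$ and the rules
\[
R=R_1+\chi_\beta\big(g(z^+)-g(z^-)\big),
\]
where $g$ has one of the forms
\begin{align}
g(z)&=\psi(z_0,\dots,z_{L-1}),&&\psi\in\mathcal D_{dL},\label{typeS}\\
g(z)&=\frac1{\sqrt k}\sum_{j=0}^{Lk-1}A(j/k)\,\psi(z_j/\sqrt k),&&\psi\in\mathcal D_d .\label{typeL}
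\end{align}
Here $\beta$ and $L$ are positive integers and $A$ is a $d\times d$ matrix of polynomials with rational coefficients. All these rules are smooth and equivariant: for constant vectors $a,a'$,
\begin{align}\label{equiv}
R(y^++a,y^-+a')=R(y^+,y^-)+a-a'.
\end{align}
Enumerate the list, starting with $R_1$. Let $\mathcal R_M$ consist of those of the first $M$ rules which, for every $k$, use only the terms $j<Mk$, satisfy $\|R-R_1\|\le M$, and are $M$-Lipschitz for the supremum norm. The Lipschitz constants of (\ref{typeS}) and (\ref{typeL}) are bounded in $k$. Hence each rule of the list belongs to $\mathcal R_M$ for all large $M$, and $R_1$ always does.

\paragraph{Choosing a rule.} Write $R[\iota]$ for the value of $R$ at
\[
y_j^+=Y_{\iota+\ell-1+j}/r,\qquad y_j^-=Y_{\iota-\ell-j}/r .
\]
It involves only the $Y_i$ with $|i-\iota|<2Mk$. For $\iota\in\mathcal J$, let $\wh R_\iota$ be the first minimizer over $\mathcal R_M$ of
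\[
\wh\rho_\iota(R)=\Big(\frac1N\sum_{j=1}^N\|R[\iota-4Mkj]\|^2\Big)^{1/2}.
\]
The estimator is
\[
\wh S^{(n)}=\sum_{\iota\in\mathcal J}f(\wh J_\iota),\qquad \wh J_\iota=r\,\wh R_\iota[\iota].
\]

\subsection{Asymptotic properties of the estimator}

The following theorem is our main result.

\begin{theorem}\label{clt}
Under Assumptions 1--3 and (\ref{tuning}),
\[
a_n\big(\wh S^{(n)}-S_0\big)\overset{\mathcal L-s}{\longrightarrow}U=\sum_{s\le1:\,\Delta X_s\ne0}\nabla f(\Delta X_s)^\top E_s ,
\]
where, given $\Fo$, the $E_s$ are independent with laws $\Pi(c_s)$. The limit has conditional mean $0$ and conditional variance
\[
V=\sum_{s\le1}\nabla f(\Delta X_s)^\top\Sigma(c_s)\nabla f(\Delta X_s).
\]
\end{theorem}

We next compare $V$ with the known variances. Matrices are ordered as quadratic forms.

\begin{proposition}\label{compare}
Let $\Lambda_c=c^{-1/2}\Lambda c^{-1/2}$.
\begin{itemize}
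\item[(i)] In case (S),
\[
\Sigma(c)\le c^{1/2}(I_d+4\zeta\Lambda_c)^{1/2}c^{1/2}\le c+2\zeta\Lambda .
\]
The first inequality is an equality for Gaussian noise. The second is strict if $\zeta\Lambda$ is positive definite.
\item[(ii)] In case (S), if $c$ is diagonal and the components of $v$ are independent and uniform on $\{-1,1\}$, then $\Sigma(c)$ is diagonal and $\Sigma(c)_{jj}\le c_{jj}+16\zeta e^{-\zeta/(2c_{jj})}$.
\item[(iii)] In case (L), $\Sigma(c)\le2c^{1/2}\Lambda_c^{1/2}c^{1/2}$, with equality if and only if $v$ is Gaussian.
\end{itemize}
\end{proposition}

By (i), in Kurisu's model $V$ is strictly smaller than (\ref{kurisu}) on every path with a co-jump. For example, take $c=0.2I_2$ and $\zeta\Lambda=I_2$, which is close to the noisiest design in his simulations. The factor $2.2$ then becomes $\sqrt{0.84}\approx0.92$. By (iii), in dimension one the value $2\sqrt{c\Lambda}$ of Koike (2017) and Bibinger, Neely and Winkelmann (2019) is strictly improved for every non-Gaussian noise.

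To show that no further improvement is possible, consider the submodel
\begin{align}\label{sub}
X_t=\int_0^t\sigma_s\,dW_s+\sum_{p=1}^mJ_p1_{\{t\ge T_p\}} .
\end{align}
Here $\sigma$ is deterministic and satisfies Assumption 1(b), and the $T_p$ are i.i.d.\ exponential and independent of $W$. The only unknown is $J=(J_1,\dots,J_m)$. Fix $J$ with all $J_p\neq0$, and put
\[
\mathcal M_n(\widetilde S;\beta,D)=\sup_{\|J'-J\|\le D/a_n}\E_{J'}\big[a_n^2(\widetilde S-S_0)^2\wedge\beta\big].
\]

\begin{theorem}\label{lower}
In the model (\ref{sub}), under Assumptions 2 and 3 and (\ref{tuning}),
\[
\lim_{\beta\to\infty}\lim_{D\to\infty}\liminf_{n\to\infty}\ \inf_{\widetilde S}\mathcal M_n(\widetilde S;\beta,D)
=\lim_{\beta\to\infty}\lim_{D\to\infty}\lim_{n\to\infty}\mathcal M_n(\wh S^{(n)};\beta,D)=\E_J[V].
\]
The infimum is over all measurable functions of $Y_0,\dots,Y_n$ and $T_1,\dots,T_m$. These may depend on $\sigma$, $\epsilon_n$, $\Theta_n$ and the law of $v$.
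\end{theorem}

\section{Co-jump test under unknown noise}

Let $d=2$ and $f(x)=x_1^2x_2^2$. The null hypothesis is that the path lies in $\Omega^{(j)}=\{S_0>0\}$, that is, that it has a co-jump. The alternative is the whole complement of $\Omega^{(j)}$. Like Jacod and Todorov (2009) and Kurisu (2018), we compare two scales:
\[
T^{(n)}=\frac{S_2^{(n)}}{S_1^{(n)}},\qquad S_m^{(n)}=\sum_{\iota\in\mathcal J}f(rR_m[\iota]).
\]
Normal critical values are not available for a general small noise, so we resample. Let $j_\iota$ be independent and uniform on $\{1,\dots,N\}$, independent of everything else, and put
\[
\wh U'=r\sum_{\iota\in\mathcal J}\nabla f(\wh J_\iota)^\top(R_2-R_1)[\iota-4Mkj_\iota].
\]
Let $\wh q'$ be the $(1-\alpha)$-quantile of $|\wh U'|$ given the data. The critical region is
\[
\mathcal C_n=\{S_1^{(n)}\le r\}\cup\big\{S_1^{(n)}>r,\ |T^{(n)}-1|>\wh q'/S_1^{(n)}\big\}.
\]

\begin{theorem}\label{test}
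Suppose Assumptions 1--3 and (\ref{tuning}) hold, and let $\alpha\in(0,1)$. Then $T^{(n)}-1=O_P(1/a_n)$ on $\Omega^{(j)}$. Whenever the conditioning event has positive probability,
\[
\PP(\mathcal C_n\mid\Omega^{(j)})\to\alpha,\qquad \PP(\mathcal C_n\mid\Omega\setminus\Omega^{(j)})\to1 .
\]
For the region $\{S_1^{(n)}\le r\}$ alone, the two limits are $0$ and $1$.
\end{theorem}

The first part of $\mathcal C_n$ plays the role of the variance truncation in Jacod and Todorov (2009). For a fixed model it already separates the hypotheses. The second part extends the calibration of $T^{(n)}$ in Kurisu (2018). By passing to subsequences, the limits of the rejection probabilities hold for every bounded sequence $\epsilon_n$.

\section{Consistent estimation of the asymptotic conditional distribution}

We return to general $d$ and $f$. The law $\Pi(c)$ has no closed form in case (S), but the windows used to choose $\wh R_\iota$ provide an approximate sample from it. Put
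\[
\wh U=r\sum_{\iota\in\mathcal J}\nabla f(\wh J_\iota)^\top\wh R_\iota[\iota-4Mkj_\iota],
\]
and let $\wh q_\alpha$ be its $\alpha$-quantile given the data.

\begin{proposition}\label{boot}
Under the assumptions of Theorem \ref{clt}, the law of $a_n\wh U$ given the data converges weakly, in probability, to the law of $U$ given $\Fo$.
\end{proposition}

The unknown rate $a_n$ therefore cancels, and we obtain a feasible interval.

\begin{corollary}\label{ci}
Under the same assumptions, if $\PP(V>0)>0$ and $\alpha\in(0,1)$, then
\[
\PP\big(\wh S^{(n)}-\wh q_{1-\alpha/2}\le S_0\le\wh S^{(n)}-\wh q_{\alpha/2}\ \big|\ V>0\big)\to1-\alpha .
\]
\end{corollary}

For the co-jump variation we have $\{V>0\}=\Omega^{(j)}$ in case (S). The same holds in case (L) when $H=\R^2$.

\section{Concluding Remarks}

We have determined the asymptotic minimax variance of jump functionals under i.i.d.\ noise and attained it without knowing the size or the law of the noise. Realized power variation is inefficient under small noise, because it ignores what the adjacent increments reveal about the noise at a jump.

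The results have several limits. They are asymptotic: the size $N=M^6$ was chosen to keep the proofs short, and we make no claim about finite samples. In case (L) an irregular noise law can give $\I^+=0$. Theorem \ref{clt} then says that the error is $o_P(1/a_n)$, and it does not identify the faster rate; see Bibinger, Hautsch and Ristig (2024) for one-sided noise. Finally, some of the work on constant noise cited in Section 1 allows volatility jumps or noise that depends on $X$, and we do not.

\appendix
\section{Proofs}

The letter $K$ stands for constants not depending on $n$, and all estimates are meant for large $n$. By localization (Jacod and Protter, 2012, Section 4.4.1) we may assume that $b$ and $\sigma$ are bounded and that $\|\delta(t,x)\|\le\Gamma(x)$, where $\Gamma$ is bounded and $\int\Gamma^hd\lambda<\infty$ for some $h\in[1,2)$. We use three standard facts.

\begin{itemize}
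\item[(F1)] Let $\mathcal A$ be a measurable set of marks, and add to $\Fo_0$ the restriction of $\mu$ to $\R_+\times\mathcal A$. In the enlarged filtration $W$ remains a Brownian motion, and the restriction of $\mu$ to $\R_+\times\mathcal A^c$ remains a Poisson measure with the same compensator (Jacod and Protter, 2012, Proposition 2.1.10).
\item[(F2)] In that filtration, $Z=(\delta1_{\mathcal A^c})\star(\mu-\nu)$ is such that $\sup_{s\le t}\|Z_{\tau+s}-Z_\tau\|^h$ has conditional mean at most $Kt$, given the past at a finite stopping time $\tau$ (ibid., Lemma 2.1.5).
\item[(F3)] If a real martingale starts at $0$, has jumps bounded by $a$ and has predictable variation at most $w$, then its absolute value ever exceeds $x$ with probability at most $2\exp\{-x^2/(2w+2ax)\}$ (Dzhaparidze and van Zanten, 2001).
\end{itemize}

We first remove the randomness of $\wh k$. The right side of (\ref{pilot}) is $O_P(1)$ in case (S). In case (L) it equals $\zeta_n(2\E\|v\|^2+o_P(1))$. Let $k_n^0=1$ in case (S), and let $k_n^0$ be the largest power of two not exceeding $\sqrt{\zeta_n}$ in case (L). Then $\log_2(\wh k/k_n^0)$ is tight. It suffices to prove each limit along a further subsequence of any subsequence, so we may assume that $\sqrt{\zeta_n}/k_n^0$ converges.

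From now on all statistics are computed with a deterministic $k=2^jk_n^0\ge1$, for a fixed integer $j$. They agree with the original ones on
\[
O_n=\{\wh k=k\},
\]
and finitely many of these disjoint events have total probability as close to one as we wish. We have
\[
\zeta_n\le Kk^2,\qquad n^{-1/2}\le r\le Kn^{-1/4},\qquad a_nr\to\kappa\in(0,\infty).
\]
In case (S), $k$ is constant, $\ell=1$ and $\kappa=\sqrt k$. In case (L), $k\to\infty$, $\ell/k\to0$ and $\sqrt{\zeta_n}/k\to\kappa^{-2}$.

\subsection{Proofs for Section 3}

We begin with three lemmas. In (\ref{eta}) take more generally $w_j=\Upsilon v_j$ for a matrix $\Upsilon$, and write $\xi_j=c^{1/2}\xi_j'$ with fixed standard normal $\xi'_j$. Put
\[
\wh w_L=\E[w_0\mid x_1,\dots,x_L],\quad \wh w_L'=\E[w_0\mid x_1,\dots,x_L,v_L],\quad\wh w_\infty=w_0-\eta .
\]

\begin{lemma}\label{filter}
Uniformly for bounded $c$, $c^{-1}$ and $\Upsilon$,
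\[
\E\|\wh w'_L-\wh w_\infty\|^2+\E\|\wh w_\infty-\wh w_L\|^2\le KL^{-1/2}.
\]
The map $(c,\Upsilon)\mapsto\eta$ is continuous in $L^2$.
\end{lemma}

\begin{proof}
By independence, $\wh w'_L$ is also the conditional mean given all the $x_j$ and $(v_j)_{j\ge L}$. These $\sigma$-fields decrease in $L$. So the left side equals $d_L=\E\|\wh w'_L-\wh w_L\|^2$ and is nonincreasing. Reverse time, and use that $x_{j+1}+w_j=\xi_{j+1}+w_{j+1}$ is centred and independent of the past. This gives
\[
d_j=\E\big\|\E[x_{j+1}\mid x_1,\dots,x_j,v_0]-\E[x_{j+1}\mid x_1,\dots,x_j]\big\|^2 .
\]
The $x_j$ are functions of $\xi_1-w_0$ and of variables independent of $(v_0,\xi_1)$. With $I$ denoting mutual information, the chain rule yields
\[
\sum_{j\ge1}I(v_0;x_{j+1}\mid x_1,\dots,x_j)\le I(v_0;\xi_1-w_0)\le\tfrac12\E[w_0^\top c^{-1}w_0]\le K .
\]
Hence the term with some index $j\le L$ is at most $K/L$.

For two densities $p,p'$ let $\mathsf h^2=\int(\sqrt p-\sqrt{p'})^2$. By Cauchy--Schwarz, the squared distance between their means is at most $2\mathsf h^2\int\|x\|^2(p+p')$. Also $\mathsf h^4\le2\mathsf h^2\le2\,\mathrm{KL}(p,p')$. Apply this to the two conditional laws of $x_{j+1}$ and use Cauchy--Schwarz again. We obtain
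\[
d_L\le d_j\le K(\E\|x_{j+1}\|^4)^{1/2}L^{-1/2}.
\]

Given the noise, $(x_1,\dots,x_L)$ has a Gaussian density. By Bayes' formula and dominated convergence, $\wh w_L$ is thus a continuous function of $(c,\Upsilon,x_1,\dots,x_L)$. It is locally bounded in $L^4$, hence $L^2$-continuous in $(c,\Upsilon)$. The uniform bound carries this over to $\wh w_\infty$.
\end{proof}

\begin{lemma}\label{fisher}
(i) The matrix $\Psi(t)=e^{-tG\I}G$ has its columns in $H$, decays exponentially, and satisfies
\[
\int_0^\infty\big(\Psi^\top\I\Psi+\Psi'^\top c^{-1}\Psi'\big)\,dt=G .
\]
(ii) There are $\psi\in\mathcal D_d$ for which the mean Jacobian $\dot\psi=\E\nabla\psi(v)$ and $\Var\psi(v)$ are simultaneously arbitrarily close to $I_d$ and $\I^+$.
\end{lemma}

\begin{proof}
(i) Both $G$ and $\I$ have range $H$ and are positive definite on it. So $G\I$ has positive eigenvalues on $H$. From $\Psi'=-G\I\Psi$ and $Gc^{-1}G=\I^+$ we get $\Psi'^\top c^{-1}\Psi'=\Psi^\top\I\Psi$ and $(\Psi^\top G^+\Psi)'=-2\Psi^\top\I\Psi$. Integrate the last identity.

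(ii) Consider the subspace $\{(\phi,\E\nabla\phi(v)):\phi\in C_c^1\}$ of $L^2(\text{law of }v)\times\R^d$. By (\ref{score}) and the definition of $H$, its orthogonal complement is $\{(-a^\top\sco,a):a\in H\}$. For each $e\in\R^d$ the pair $(e^\top\I^+\sco,e)$ is orthogonal to this complement, so it lies in the closure of the subspace. Take for $e$ the coordinate vectors, and note that $\Var(\I^+\sco(v))=\I^+$.
\end{proof}

Suppose for a moment that $X$ is a Brownian motion with covariance $c$. Up to a common shift, the arguments of $R[\iota]$ are then
\begin{align}\label{frozen}
y_j^\pm=\pm\xi/2+B^\pm_{j/k}+\sqrt{\zeta_n/k}\,\Theta_nv_j^\pm .
\end{align}
Here $\xi\sim\mathrm N(0,(2\ell-1)c/k)$, the $B^\pm$ are Brownian motions with covariance $c$, the $v_j^\pm$ are copies of $v$, and all are independent. Let $\rho_n(R,c)=(\E\|R\|^2)^{1/2}$ in this model. For bounded $c$ we have $\E\|R_m\|^4\le K$, $m=1,2$.

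\begin{lemma}\label{oracle}
Consider (\ref{frozen}) with covariances $c_n\to c$, where $c$ is invertible. If $R^n\in\mathcal R_M$ and $\rho_n(R^n,c_n)-\min_{R\in\mathcal R_M}\rho_n(R,c_n)\to0$, then the law of $\kappa R^n$ tends to $\Pi(c)$.
\end{lemma}

\begin{proof}
We drop $c_n$ from the notation. The minimum is at most $\rho_n(R_1)\le K$, so the hypothesis also holds for the squared risks.

\medskip
{\bf Case (S).} The increments $x_j^\pm=\sqrt k(y_j^\pm-y_{j-1}^\pm)$ are those of Lemma \ref{filter}, with $\Upsilon=\sqrt{\zeta_n}\Theta_n$. Subtracting from $\sqrt k(y_0^+-y_0^-)$ its conditional mean given $(x^+,x^-)$ leaves
\[
e_n=\sqrt k\,\xi+\eta^+-\eta^- .
\]
By (\ref{equiv}), $R-(y_0^+-y_0^-)$ is a function of $(x^+,x^-)$. Hence every rule satisfies
\begin{align}\label{pyth}
k\rho_n(R)^2=\E\|e_n\|^2+\E\|\sqrt kR-e_n\|^2 .
\end{align}
By Lemma \ref{filter}, $e_n\to e$ in $L^2$, where $e\sim\Pi(c)$ corresponds to the limiting parameters. At those parameters
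\[
e/\sqrt k=R_1+g^*(z^+)-g^*(z^-),\qquad g^*(z)=z_0-\wh w_\infty/\sqrt k .
\]
The function $g^*$ is an $L^2$ limit of functions of the form (\ref{typeS}). Taking also $\beta$ large, we can approximate $e/\sqrt k$ in $L^2$ by a fixed rule of the list. A fixed rule is Lipschitz in finitely many variables, so its risk is continuous in the parameters. Thus $\limsup_nk\min_R\rho_n(R)^2\le\E\|e\|^2$. Now (\ref{pyth}) gives $\sqrt kR^n-e_n\to0$ in $L^2$.

\medskip
{\bf Case (L).} Replacing $v$ by $\kappa^{-2}v$ multiplies $G$ by $\kappa^{-2}$. After this replacement and an adjustment of $\Theta_n$, we may assume $\zeta_n=k^2$ and $\kappa=1$. Let $\Psi_j=\Psi(j/k)$ and
\[
\Phi^\pm=\frac1{\sqrt k}\sum_{j\ge0}\Psi_j^\top\sco(v_j^\pm)-k\sum_{j\ge1}(\Psi_j-\Psi_{j-1})^\top\Theta_n^\top c_n^{-1}\big(B^\pm_{j/k}-B^\pm_{(j-1)/k}\big).
\]
By Lemma \ref{fisher}(i), $\Var\Phi^\pm\to G$. By Lindeberg's theorem, $\Phi=\Phi^+-\Phi^-$ tends in law to $\mathrm N(0,2G)$.

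Fix $a\in\R^d$. Move each $v_j^+$ by $\Psi_ja/\sqrt k\in H$, and move the $j$th increment of $B^+$ by $-\Theta_n(\Psi_j-\Psi_{j-1})a$. Every $y_j^+$ then moves by $\Theta_nGa$, and so does $R$, by (\ref{equiv}). The rule $R$ is a $C^1$ function of finitely many variables with bounded gradient. Hence (\ref{score}) and Gaussian integration by parts give $\E[R(\Phi^+)^\top]=\Theta_nG$. Likewise $\E[R(\Phi^-)^\top]=-\Theta_nG$. Uniformly over all rules of the list,
\[
\E\|R-\Phi\|^2=\rho_n(R)^2-2\tr G+o(1).
\]
It therefore remains to prove that $\limsup_n\min_R\rho_n(R)^2\le2\tr G$.

Fix $g$ of the form (\ref{typeL}) and consider one side. Put $w_j=\Theta_nv_j$ and $\bar y=k^{-1}\sum_{j<k}(B_{j/k}+\sqrt kw_j)$, so that $z_j/\sqrt k=w_j+(B_{j/k}-\bar y)/\sqrt k$. Expand $\psi$ to first order around $w_j$. The remainders contribute $O_P(k^{-1/2})$ to $g(z)$. Replacing $\nabla\psi(w_j)$ by its mean also costs $O_P(k^{-1/2})$, since the $w_j$ are i.i.d.\ and independent of $B$, and $\bar y=O_P(1)$. Thus
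\begin{align*}
\bar y+g(z)=\text{const}_n&+\Big(I_d-\int_0^LA(t)\dot\psi\,dt\Big)\bar y+\int_0^LA(t)\dot\psi B_t\,dt\\
&+\frac1{\sqrt k}\sum_{j<Lk}A(j/k)\big(\psi(w_j)-\E\psi(w_j)\big)+o_P(1).
\end{align*}
The constant is the same on both sides, and $\xi\to0$. So $(R_1,g(z^+)-g(z^-))$ has a centred Gaussian limit. For fixed $\beta$ the rule $R$ is bounded in $L^4$. It follows that $\lim_\beta\lim_n\rho_n(R)^2$ is twice the limiting second moment of the sum of the three random terms displayed.

Let $a>0$, $G_a=G+ac$ and $C=cG_a^{-1}$. The eigenvalues of $C$ are positive. Choose $\psi$ as in Lemma \ref{fisher}(ii), let $A(t)$ approach $Ce^{-tC}$ uniformly on $[0,L]$, and then let $L\to\infty$. The coefficient of $\bar y$ tends to $0$, and $\int_0^\infty Ce^{-tC}B_t\,dt=\int_0^\infty e^{-tC}dB_t$. The limiting second moment therefore tends to
\[
\tr\int_0^\infty e^{-tC}\big(c+C\I^+C^\top\big)e^{-tC^\top}dt .
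\]
Since $\I^+\le G_ac^{-1}G_a$, we have $c+C\I^+C^\top\le2c=CG_a+G_aC^\top$. The integral is thus at most $G_a$. Let $a\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
We locate the jumps, compare the data near each jump with (\ref{frozen}), prove stable convergence for finitely many jumps, and then sum.

\medskip
(Step 1): Let $t_n=4M(N+1)r^2$ and $\mathcal A_n=\{\Gamma>u/\log^2n\}$. Then $\lambda_n=\lambda(\mathcal A_n)\le Kr^{-h/2}\log^4n$. Call an atom $(T,x)$ of $\mu$ \emph{large} if $T\le1$ and $x\in\mathcal A_n$. Removing the corresponding jumps from $X$ leaves
\[
X'_t=X_0+\int_0^tb^n_s\,ds+\int_0^t\sigma_s\,dW_s+Z_t,\qquad Z=(\delta1_{\mathcal A_n^c})\star(\mu-\nu),
\]
with $\|b^n\|\le Ku^{-1}\log^2n$. Let $\Omega_n$ be the event on which, within $[0,1]$:
\begin{itemize}
\item[(a)] the large atoms are more than $2t_n$ apart, and more than $n^{-1/2}+2t_n$ from $0$ and $1$;
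\item[(b)] $\|X'_t-X'_s\|\le u/8$ and $\|\sigma_t-\sigma_s\|\le M^{-5}$ whenever $|t-s|\le t_n$;
\item[(c)] every average of at least $\ell$ consecutive terms $\epsilon_n\Theta_nv_i$ has norm at most $u/16$.
\end{itemize}
We claim that $\PP(\Omega_n)\to1$. Condition (a) fails with probability at most $K(t_n\lambda_n^2+(n^{-1/2}+t_n)\lambda_n)$, which tends to $0$ as $h<2$. In (b) the drift contributes $o(u)$, and the bound on $\sigma$ follows from (\ref{tuning}). For the martingale part, (F3) on a partition into intervals of length at most $t_n$ bounds the probability of failure by
\[
Kn\exp\big\{-K^{-1}u^2/(t_n+u^2/\log^2n)\big\}\to0 .
\]
For (c), split the indices into blocks of length $\ell$. It suffices that all partial sums within a block have norm at most $\ell u/64$. By the inequalities of Doob and Marcinkiewicz--Zygmund, and since $\epsilon_n\le Kr\sqrt k$, this fails with probability at most
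\[
K\frac n\ell\Big(\frac{\epsilon_n}{u\sqrt\ell}\Big)^q\le KM^{1+q/2}r^{q/2-2}\to0 .
\]

A \emph{centre} of a large atom is a multiple $\iota$ of $\ell$ with $|\iota-\lceil nT\rceil|<\ell$. Each large atom has one or two centres. On $\Omega_n$, the variable $\bar\Delta_\iota$ is within $u/4$ of
\begin{align}\label{weights}
\big(1-|\iota-\lceil nT\rceil|/\ell\big)\Delta X_T
\end{align}
if $\iota$ is a centre, and within $u/4$ of $0$ otherwise. Consequently $\mathcal J$ consists of centres of atoms with $\|\Delta X_T\|\ge3u/4$. It contains at most one centre of each atom, and exactly one if $\|\Delta X_T\|>3u$. For $\iota\in\mathcal J$ we also have
\begin{align}\label{crude}
\|\wh J_\iota-\Delta X_T\|\le u/4+rM\le u/2,\qquad\text{hence}\qquad\|\wh J_\iota\|\le2\Gamma(x).
\end{align}

\medskip
(Step 2): Let $\mathcal G_t$ be generated by $\Fo_t$, the restriction of $\mu$ to $\R_+\times\mathcal A_n$, and $(v_i)_{i\le nt}$. Take a large atom and one of its centres $\iota$. The times
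\[
\tau=(\iota-(4N+2)Mk)/n,\qquad\tau'=(\iota-2Mk)/n
\]
are $\mathcal G_0$-measurable. Suppose that $[\tau,\tau+t_n]\subset[n^{-1/2},1]$, as is the case on $\Omega_n$. Otherwise set the variables below to $0$. On this interval define
\begin{align*}
Y_i^*&=\sigma_\tau(W_{i/n}-W_\tau)+\epsilon_n\Theta_nv_i,\\
Q_t&=\int_\tau^tb^n_s\,ds+\int_\tau^t(\sigma_s-\sigma_\tau)1_{\{\|\sigma_s-\sigma_\tau\|\le M^{-5}\}}dW_s+Z_t-Z_\tau ,
\end{align*}
and let $\pi=r^{-1}\sup_t\|Q_t\|$. On $\Omega_n$ we have there
\[
Y_i=X_\tau+Y_i^*+Q_{i/n}+\Delta X_T1_{\{i\ge nT\}} .
\]
By (F1), (F2) and Doob's inequality,
\[
\E[\pi\mid\mathcal G_0]\le Kr^{-1}\big(t_nu^{-1}\log^2n+M^{-5}t_n^{1/2}+t_n^{1/h}\big)\le KM^{-3/2}.
\]

Write $R^*[\cdot]$ and $\wh\rho^{\,*}_\iota$ for the quantities computed from $Y^*$. Given $\mathcal G_\tau$, the variables $R^*[\iota-4Mkj]$, $0\le j\le N$, are i.i.d. Their law is that of $R$ in (\ref{frozen}) with $c=c_\tau$, and their fourth moments are at most $KM^4$. Put
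\[
\pi'=\max_{R\in\mathcal R_M}|\wh\rho^{\,*}_\iota(R)-\rho_n(R,c_\tau)| .
\]
Since $|\sqrt x-\sqrt y|^4\le(x-y)^2$, we get $\E[\pi'^4\mid\mathcal G_0]\le KM^5/N=K/M$. Hence
\begin{align}\label{pis}
\E[M\pi+\pi'\mid\mathcal G_0]\le KM^{-1/4}.
\end{align}

Let $\widetilde R$ be the rule selected from the data $Y_i^*+Q_{i/n}$. It is $\mathcal G_{\tau'}$-measurable, and it equals $\wh R_\iota$ on $\Omega_n$. The Lipschitz property gives
\begin{align}\label{select}
\rho_n(\widetilde R,c_\tau)\le\min_{R\in\mathcal R_M}\rho_n(R,c_\tau)+2(M\pi+\pi').
\end{align}
Put $e_\iota=\widetilde R^*[\iota]$. Given $\mathcal G_{\tau'}$, it has the law of the rule $\widetilde R$ in (\ref{frozen}) with $c=c_\tau$. By (\ref{equiv}), (\ref{pis}) and (\ref{select}),
\begin{align}\label{local}
\|r^{-1}(\wh J_\iota-\Delta X_T)-e_\iota\|\le M\pi\ \text{ on }\Omega_n\cap\{\iota\in\mathcal J\},\qquad\E[\|e_\iota\|\mid\mathcal G_0]\le K .
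\end{align}

\medskip
(Step 3): Fix $m\ge1$. Let $T_1<T_2<\cdots$ be the times of the atoms with $\Gamma(x)>1/m$. Let $\iota_p$ be the multiple of $\ell$ nearest to $\lceil nT_p\rceil$; it is unique because $\ell$ is odd.

On $\{T_p<1,\Delta X_{T_p}\ne0\}$ we have $\iota_p\in\mathcal J$ with probability tending to one. To see this, let $a$ be the residue of $\lceil nT_p\rceil$ modulo $\ell$. By (\ref{weights}), the other centre can be chosen on $\Omega_n$ only if $|\ell-2a|/\ell\le u/(2\|\Delta X_{T_p}\|)$. As $\ell$ is odd, at most $2x\ell$ residues satisfy $|\ell-2a|\le x\ell$. Since $T_p$ has a bounded density, they have probability at most $Kx$ on $\{T_p<1\}$. This holds for every $x>0$, and $u\to0$.

Put $e_p^n=\kappa e_{\iota_p}$. Let $\varphi_p^n$ be its characteristic function given $\mathcal G_{\tau'}$, and let $\varphi_p$ be that of $\Pi(c_{T_p})$. By (\ref{pis}), every subsequence has a further subsequence along which $M\pi+\pi'\to0$ almost surely. By (\ref{select}), Lemma \ref{oracle} then applies path by path. Hence
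\begin{align}\label{cf}
\varphi_p^n(t)\overset{\PP}{\longrightarrow}\varphi_p(t)\quad\text{on }\{T_p<1\}.
\end{align}

Let $\Xi$ be bounded, $\Fo$-measurable and zero outside $\{T_{p_0}<1\}$. We claim that, for $\theta_p\in\R^d$,
\begin{align}\label{stable}
\E\Big[1_{O_n}\Xi\Big(\prod_{p\le p_0}e^{\mathrm i\theta_p^\top e_p^n}-\prod_{p\le p_0}\varphi_p(\theta_p)\Big)\Big]\to0 .
\end{align}
Let $\Omega_n'\in\sigma(\mu)$ be the event that the intervals $[\tau,\tau+t_n]$ attached to $\iota_1,\dots,\iota_{p_0}$ are disjoint and lie in $[n^{-1/2},1]$. Its indicator tends almost surely to that of $\{T_{p_0}<1\}$. Put
\[
\mathcal P_n=1_{O_n\cap\Omega_n'}\Big(\prod_{p<p_0}e^{\mathrm i\theta_p^\top e_p^n}\Big)\Big(e^{\mathrm i\theta_{p_0}^\top e_{p_0}^n}-\varphi^n_{p_0}(\theta_{p_0})\Big).
\]
It suffices to show $\E[\Xi\mathcal P_n]\to0$. Indeed, by (\ref{cf}) we can then absorb $\varphi_{p_0}(\theta_{p_0})$ into $\Xi$ and use induction on $p_0$.

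Let $\mathcal H_t=\Fo_t\vee\sigma(\mu)$, for which $W$ is a Brownian motion by (F1). Let $\tau'$ belong to $\iota_{p_0}$ and put $\tau''=\tau'+4Mk/n$. The bounded variable $\E[\mathcal P_n\mid\Fo]$ depends only on $\mathcal H_{\tau'}$ and on the increments of $W$ over $[\tau',\tau'']$. Its mean given $\mathcal H_{\tau'}$ is zero. By It\^o's representation theorem it equals $\int_{\tau'}^{\tau''}F^n_s\,dW_s$, with $\E\int\|F^n_s\|^2ds\le4$. Let $\int_0^1F_s\,dW_s$ be the orthogonal projection of $\Xi$ on the integrals of square integrable $(\mathcal H_t)$-predictable processes. The process $F$ does not depend on $n$, so
\[
|\E[\Xi\mathcal P_n]|\le2\Big(\E\,1_{\Omega'_n}\int_{\tau'}^{\tau''}\|F_s\|^2ds\Big)^{1/2}\to0 .
\]
This proves (\ref{stable}). The same proof works with $1_{O_n}$ replaced by $1$.

Along a subsequence $1_{O_n}$ converges stably. Then (\ref{stable}) shows that $1_{O_n}$ and the $e_p^n$ with $T_p<1$ converge jointly and stably. Given $\Fo$, the limits are independent, and the limit of $e_p^n$ has law $\Pi(c_{T_p})$.

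\medskip
(Step 4): On $\Omega_n$, the jumps with no centre in $\mathcal J$ have norm at most $3u$. Their contribution to $S_0$ is bounded by
\[
Ku^{4-h}\sum_{s\le1}\|\Delta X_s\|^h=o_P(r).
\]
For $\iota\in\mathcal J$, the bounds (\ref{crude}) and (\ref{local}) give
\[
a_n|f(\wh J_\iota)-f(\Delta X_T)|\le K\Gamma(x)^3\big(\|e_\iota\|+M\pi\big).
\]
Sum the right side over all centres of large atoms with $\Gamma(x)\le1/m$, and condition on $\mathcal G_0$. The mean of the sum is at most
\begin{align}\label{tail}
K\int_{\{\Gamma\le1/m\}}\Gamma^3\,d\lambda ,
\end{align}
which is free of $n$ and tends to $0$ as $m\to\infty$. By (\ref{pis}), (\ref{local}) and Step 3, the finitely many other atoms contribute
\[
\sum_{p:\,T_p<1}\nabla f(\Delta X_{T_p})^\top e_p^n+o_P(1)
\]
to $a_n(\wh S^{(n)}-S_0)$. This converges stably to the corresponding part of $U$. That part tends to $U$ as $m\to\infty$, because $\Sigma(c)$ is bounded for bounded $c$.

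Hence, for bounded continuous $\phi$ and bounded $\Fo$-measurable $\Xi$,
\[
\E\Big[1_{O_n}\Xi\Big(\phi\big(a_n(\wh S^{(n)}-S_0)\big)-\E[\phi(U)\mid\Fo]\Big)\Big]\to0 .
\]
The law of $U$ does not depend on $k$. Summing over the values of $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{compare}]
(i) The matrix $\Var\eta$ is at most the error covariance of the best linear estimate of $w_0$, with equality for Gaussian noise. Choose coordinates in which $c=I_d$ and $\zeta\Lambda$ is diagonal, and consider a diagonal entry $z$. Let $p_L$ be the linear error variance based on $x_1,\dots,x_L$. The residual of $x_1$ after projection on $x_2,\dots,x_{L+1}$ has variance $1+p_L+z$ and covariance $-z$ with $w_0$. So $p_{L+1}=z-z^2/(1+p_L+z)$. The decreasing sequence $p_L$ thus has a limit $p$ with $p^2+p=z$. Hence $1+2p=\sqrt{1+4z}$, which is less than $1+2z$ for $z>0$.

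(ii) The components are independent, so let $d=1$ and $\zeta>0$. Estimate $v_0$ by minus the sign of the first $x_j$ with $|x_j|>\sqrt\zeta$. This is correct if $|\xi_j|<\sqrt\zeta$ for all $j$ up to the first sign change of $(v_j)$. That time has mean $2$, so the probability of error is at most $2e^{-\zeta/(2c)}$. Therefore $\Var\eta\le8\zeta e^{-\zeta/(2c)}$.

(iii) By (\ref{score}), $\E[v\,\sco(v)^\top]$ is the projection on $H$. So $\Var(v-\I^+\sco(v))=\Lambda-\I^+$, and the inequality follows because the matrix square root is monotone. Equality means $v=\I^+\sco(v)$. This holds for Gaussian $v$. Conversely, it turns (\ref{score}) into Stein's identity $\E[\phi(v)v]=\I^+\E\nabla\phi(v)$, which characterizes $\mathrm N(0,\I^+)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
{\bf Upper bound.} Construct the data for all $J'$ from the same $W$, $T_p$ and $v_i$. Steps 1 and 3 above give an event of probability tending to one on which, for all $\|J'-J\|\le D/a_n$, we have $\mathcal J=\{\iota_p:T_p<1\}$. On this event $\wh k$, the selected rules and, by (\ref{equiv}), the errors $\wh J_{\iota_p}-J_p'$ do not depend on $J'$. Thus $a_n(\wh S^{(n)}-S_0)$ differs from its value at $J$ by $o_P(1)$, uniformly in $J'$. Theorem \ref{clt} gives $\mathcal M_n(\wh S^{(n)};\beta,D)\to\E_J[U^2\wedge\beta]$, and this increases to $\E_J[V]$ as $\beta\to\infty$.

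\medskip
{\bf Lower bound.} Take the prior $J'=J+\vartheta/a_n$, where $\vartheta/D$ has a fixed density which is the square of a smooth function supported in the unit ball. Condition on the $T_p$ and discard those larger than $1$. Put $f_p=\nabla f(J_p)$ and $i_p=\lceil nT_p\rceil$. Uniformly in $\vartheta$,
\[
a_n(\widetilde S-S_0)=\mathcal E+o(1),\qquad\mathcal E=\phi_n(Y)-\sum_pf_p^\top\vartheta_p ,
\]
with a measurable $\phi_n$. Let $\varrho=\E[\mathcal E^2\wedge\beta]$ be the conditional Bayes risk. By Fatou's lemma it suffices to show that $\inf_{\phi_n}\varrho$ has lower limit at least $V$ when $n$, then $D$, then $\beta$ tend to infinity.

\medskip
{\bf Case (S).} Fix $L$, and reveal all $v_i$ except those with $i_p-L\le i<i_p+L$ for some $p$. This can only lower the optimal risk. The enlarged data are equivalent to three groups of variables:
\begin{itemize}
\item the vectors $\sqrt n(Y_{i_p}-Y_{i_p-1}-J_p)=\vartheta_p+e_p$, where $e_p=\xi_p+w^+_{p,0}-w^-_{p,0}$;
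\item the collection $\mathcal X$ of the variables $(x_1,\dots,x_L,v_L)$ on both sides of each jump;
\item variables independent of $(\vartheta,e,\mathcal X)$, which may be ignored.
\end{itemize}
Given the noise, the increments in $(e,\mathcal X)$ are Gaussian, with convergent means and covariances tending to the invertible matrices $c_{T_p}$. So the law of $(e,\mathcal X)$ converges in total variation. As the loss is bounded, we may use the limit law.

We can write $\mathcal E=\phi(\vartheta+e,\mathcal X)+\sum_pf_p^\top e_p$. As $D\to\infty$, the total variation distance between the laws of $(\vartheta+e,e,\mathcal X)$ and $(\vartheta,e,\mathcal X)$ tends to $0$. Since $\vartheta$ is independent of $(e,\mathcal X)$, the limiting risk is at least
\[
\E\Big[\inf_{a\in\R}\E\Big[\Big(\sum_pf_p^\top e_p-a\Big)^2\wedge\beta\ \Big|\ \mathcal X\Big]\Big].
\]
As $\beta\to\infty$ the infimum increases to the conditional variance, because near-minimizers stay bounded and Fatou's lemma applies. We obtain the bound
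\[
\sum_pf_p^\top\big(c_{T_p}+2\Var(w_0-\wh w'_L)\big)f_p ,
\]
with $\wh w'_L$ computed for $c=c_{T_p}$. By Lemma \ref{filter} it tends to $V$ as $L\to\infty$.

\medskip
{\bf Case (L).} We may assume $V>0$. In this paragraph put $k=\sqrt{\zeta_n}$. Then
\[
a_n\Big(Y_i-\sum_pJ_p1_{\{i\ge i_p\}}\Big)=\sum_p\vartheta_p1_{\{i\ge i_p\}}+B_i+\sqrt k\,\Theta_nv_i ,
\]
where $B_0=0$ and $B$ has independent Gaussian increments with covariances $k^{-1}n\int_{(i-1)/n}^{i/n}c_s\,ds$. Let $G_p$ and $\Psi_p$ correspond to $c_{T_p}$. Put $\alpha_0=0$ and, for $i\ge1$,
\[
\alpha_i=\sum_p\Big(\Psi_p\Big(\frac{i_p-1-i}k\Big)1_{\{i<i_p\}}-\Psi_p\Big(\frac{i-i_p}k\Big)1_{\{i\ge i_p\}}\Big)f_p\in H .
\]
Let $\mathbf d$ be the translation of $(\vartheta,v,B)$ which adds
\[
2\Theta_nG_pf_p\ \text{ to }\vartheta_p,\qquad\frac{\alpha_i}{\sqrt k}\ \text{ to }v_i,\qquad-\Theta_n\Big(\alpha_i+2\sum_pG_pf_p1_{\{i\ge i_p\}}\Big)\ \text{ to }B_i .
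\]
It leaves $Y$ unchanged, and it decreases $\mathcal E$ by $V_n=2\sum_pf_p^\top\Theta_nG_pf_p\to V$.

Integration by parts in each independent coordinate gives $\E[\partial_{\mathbf d}F]=\E[F\mathcal S]$ for $F\in C^1_b$, where $\mathcal S$ is a sum of independent centred scores. The $p$th term in the translation of $B$ has increment zero at $i_p$. The cross terms between different $p$, and the effect of setting $\alpha_0=0$, are exponentially small in $n/k\ge\sqrt n/K$. Riemann sums and Lemma \ref{fisher}(i) therefore give
\[
\limsup_n\E\mathcal S^2\le2\sum_pf_p^\top G_pf_p+KD^{-2}=V+KD^{-2}.
\]
The integrated identity
\[
\E F(\cdot+t\mathbf d)-\E F=\int_0^t\E[F(\cdot+s\mathbf d)\mathcal S]\,ds
\]
equates two finite signed measures, so it holds for all bounded measurable $F$. Take $F=\chi_\beta(\mathcal E)$ and differentiate at $t=0$. This gives $V_n\E\chi_\beta'(\mathcal E)=-\E[\chi_\beta(\mathcal E)\mathcal S]$. Now $\chi_\beta(x)^2\le x^2\wedge\beta$ and $\chi_\beta'(x)\ge1-\frac32(x^2\wedge\beta)/\beta$. By Cauchy--Schwarz,
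\[
V_n\Big(1-\frac{3\varrho}{2\beta}\Big)\le(\varrho\,\E\mathcal S^2)^{1/2}.
\]
So either $\varrho>V$, or $\sqrt\varrho\ge V_n(1-3V/(2\beta))(\E\mathcal S^2)^{-1/2}$. Let $n$, $D$ and $\beta$ tend to infinity in this order.
\end{proof}

\subsection{Proofs for Sections 4 and 5}

We keep the notation of the proof of Theorem \ref{clt}. We start with the resampling argument, which the test also uses.

\begin{proof}[Proof of Proposition \ref{boot} and Corollary \ref{ci}]
Fix $t\in\R^d$. For each $R\in\mathcal R_M$, the average
\[
\frac1N\sum_{j=1}^N\exp\big(\mathrm i\kappa t^\top R^*[\iota_p-4Mkj]\big)
\]
has variance at most $1/N$ given $\mathcal G_\tau$. Its largest deviation from its conditional mean, over $R\in\mathcal R_M$, has second moment at most $M/N\to0$. On $\Omega_n$, passing from $Y^*$ to $Y$ changes it by at most $\kappa\|t\|M\pi$. By (\ref{cf}), the empirical law of $\kappa\wh R_{\iota_p}[\iota_p-4Mkj]$, $1\le j\le N$, therefore tends weakly in probability to $\Pi(c_{T_p})$, on $\{T_p<1,\Delta X_{T_p}\ne0\}$.

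Given the data, the terms of $\wh U$ are independent, and $\wh J_{\iota_p}\to\Delta X_{T_p}$ in probability. So the part of $a_n\wh U$ coming from atoms with $\Gamma(x)>1/m$ has the required limit. On $\Omega_n$, each remaining term has conditional mean absolute value at most
\[
K\Gamma(x)^3\wh\rho_\iota(\wh R_\iota)\le K\Gamma(x)^3\wh\rho_\iota(R_1)\le K\Gamma(x)^3(1+M\pi+\pi').
\]
The sum of these bounds has mean at most (\ref{tail}). Letting $m\to\infty$ proves the proposition for each $k$, and hence for $\wh k$.

On $\{V>0\}$ the conditional law of $U$ has a nondegenerate Gaussian convolution factor. Its distribution function is therefore continuous and strictly increasing. So $a_n\wh q_\alpha$ tends in probability to its $\alpha$-quantile, and the corollary follows from Theorem \ref{clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
The rules $R_1$ and $R_2$ are equivariant and $2$-Lipschitz, and they satisfy (\ref{crude}). Steps 2 and 4 apply to them without any selection. For $l=1,2$,
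\[
r^{-1}(S_l^{(n)}-S_0)=\sum_{p:\,T_p<1}\nabla f(\Delta X_{T_p})^\top R_l^*[\iota_p]+o_P(1)+\mathrm{Rem}_{n,m},
\]
where $\E|\mathrm{Rem}_{n,m}|$ is bounded by (\ref{tail}). Hence $S_l^{(n)}-S_0=O_P(r)$. On $\Omega^{(j)}$ this gives $T^{(n)}-1=O_P(r)$, and $S_1^{(n)}>r$ with probability tending to one. Outside $\Omega^{(j)}$ we have $S_0=0$ and $\nabla f(\Delta X_s)=0$ for all $s\le1$, so $S_1^{(n)}=o_P(r)$. This proves everything except the exact size.

In the model (\ref{frozen}) with $c_n\to c$, the linear statistic $R_2-R_1$ converges in law. This is immediate in case (S), and it follows from Lindeberg's theorem in case (L). The limit $\Pi'(c)$ is the law of a sum of independent noise and Brownian parts, and the covariance of the Brownian part is a positive multiple of $c$.

Step 3 now shows that $r^{-1}(S_2^{(n)}-S_1^{(n)})$ converges stably to a variable $U'$, defined like $U$ with $\Pi'$ in place of $\Pi$. Given $\Fo$, this limit is independent of the limit of $1_{O_n}$. The preceding proof, applied to the single statistic $R_2-R_1$, shows that the law of $\wh U'/r$ given the data tends to that of $U'$ given $\Fo$. On $\Omega^{(j)}$ the latter law has a nondegenerate Gaussian convolution factor. Hence $\wh q'/r$ tends in probability to the conditional $(1-\alpha)$-quantile of $|U'|$, and
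\[
\PP(\mathcal C_n\cap\Omega^{(j)}\cap O_n)-\alpha\,\PP(\Omega^{(j)}\cap O_n)\to0 .
\]
Summing over the values of $k$ gives the result.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BHR} Bibinger, M., Hautsch, N. and Ristig, A. (2024). Jump detection in high-frequency order prices. arXiv:2403.00819.
\bibitem{BNW} Bibinger, M., Neely, C. and Winkelmann, L. (2019). Estimation of the discontinuous leverage effect: evidence from the NASDAQ order book. \emph{J. Econometrics} 209, 158--184.
\bibitem{BW} Bibinger, M. and Winkelmann, L. (2015). Econometrics of co-jumps in high-frequency data with noise. \emph{J. Econometrics} 184, 361--378.
\bibitem{CDG} Cl\'ement, E., Delattre, S. and Gloter, A. (2014). Asymptotic lower bounds in estimating jumps. \emph{Bernoulli} 20, 1059--1096.
\bibitem{DZ} Dzhaparidze, K. and van Zanten, J. H. (2001). On Bernstein-type inequalities for martingales. \emph{Stochastic Process. Appl.} 93, 109--117.
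\bibitem{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem{H} Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\bibitem{J} Jacod, J. (2008). Asymptotic properties of realized power variations and related functionals of semimartingales. \emph{Stochastic Process. Appl.} 118, 517--559.
\bibitem{JPV} Jacod, J., Podolskij, M. and Vetter, M. (2010). Limit theorems for moving averages of discretized processes plus noise. \emph{Ann. Statist.} 38, 1478--1545.
\bibitem{JP} Jacod, J. and Protter, P. (2012). \emph{Discretization of Processes}. Springer.
\bibitem{JT} Jacod, J. and Todorov, V. (2009). Testing for common arrivals of jumps for discretely observed multidimensional processes. \emph{Ann. Statist.} 37, 1792--1838.
\bibitem{Ko} Koike, Y. (2017). Time endogeneity and an optimal weight function in pre-averaging covariance estimation. \emph{Stat. Inference Stoch. Process.} 20, 15--56.
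\bibitem{Ku} Kurisu, D. (2018). Power variations and testing for co-jumps: the small noise approach. \emph{Scand. J. Stat.} 45, 482--512. Numbering refers to arXiv:1605.02621.
\bibitem{LTTC} Li, J., Todorov, V., Tauchen, G. and Chen, R. (2017). Mixed-scale jump regressions with bootstrap inference. \emph{J. Econometrics} 201, 417--432.
\bibitem{M} Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \emph{Scand. J. Stat.} 36, 270--296.
\bibitem{P} Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30, 391--421.
\bibitem{S} Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
\bibitem{vH} van Handel, R. (2008). Discrete time nonlinear filters with informative observations are stable. \emph{Electron. Commun. Probab.} 13, 562--575.
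\end{thebibliography}

\end{document}
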